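# Minimax Distribution Regression with Asymmetric Kernels: The Cost of Noisy Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study distribution regression with a kernel that need not be symmetric or positive semi-definite. Coefficient-based regularization uses each observed bag twice, as an input and as a center of the kernel expansion, and we ask what the second-stage noise costs in each role. Under the assumptions of Mao, Shi and Guo, we determine the minimax rate jointly in the number of bags and the bag size, for every regularity index and without logarithmic factors. The noisy centers contribute a term that couples the two sample sizes. In the well-specified case we also determine the best rate available in the span of the observed centers. Coefficient-based regularization, iterated for very smooth targets, attains this rate. It can be polynomially slower than the minimax rate, and then no choice of penalty helps. The algorithm nevertheless reaches the one-stage rate with the smallest possible order of bag size.

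## 1 Introduction

Distribution regression predicts a real response from a probability measure that is seen only through a finite sample. Let $\mathcal X$ be a compact metric space and $X$ the set of Borel probability measures on it. Let $k$ be a characteristic Mercer kernel on $\mathcal X$ with $k(s,s)\le1$. We identify $x\in X$ with its mean embedding $\int k(\cdot,s)\,dx(s)$, so that $X$ is compact in the norm $\|\cdot\|_k$.

In the first stage, pairs $(x_i,y_i)_{i=1}^m$ are drawn independently from a law $\rho$ on $X\times\mathbb R$, with marginal $\nu$ and regression function $f_\rho$. In the second stage, a bag of $N$ independent points is drawn from each $x_i$. We observe $\hat D=(\hat x_i,y_i)_{i=1}^m$, where $\hat x_i$ is the empirical measure of the $i$th bag. Errors are measured in the norm $\|\cdot\|_\nu$ of $L^2(\nu)$.

Given a continuous kernel $K$ on $X\times X$, Mao, Shi and Guo [11] search the space

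$$\mathcal H_{K,\hat D}=\Big\{f_c=\sum_{i=1}^m c_iK(\cdot,\hat x_i):c\in\mathbb R^m\Big\}$$

with an $\ell^2$ penalty on $c$. We consider their scheme together with its iterates $\hat f_j=f_{c^{(j)}}$, where $c^{(0)}=0$ and

$$c^{(j)}=\arg\min_c\Big\{\frac1m\sum_{i=1}^m(f_c(\hat x_i)-y_i)^2+\lambda m\|c-c^{(j-1)}\|_2^2\Big\}.\tag{1}$$

The estimator of [11] is $\hat f_1$.

Each bag enters (1) as an *input*, in the first argument of $K$, and as a *center*, in the second. For a Mercer kernel, the representer theorem justifies placing the centers at the observed bags. For an asymmetric kernel this is only an ansatz. The two arguments are given separate Hölder exponents in [11], but the bag size required there depends only on the smaller one. This leads to our question.

*What does the noise in the centers cost, as opposed to the noise in the inputs, and is anything lost by staying in $\mathcal H_{K,\hat D}$?*

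We answer both parts with matching upper and lower bounds. The centers matter even to estimators that use no kernel expansion, because for an asymmetric kernel the space in which $f_\rho$ is regular depends on the unknown law of the centers.

Section 2 states the results and Section 3 compares them with earlier work. Section 4 develops the error decompositions and a new estimator. Section 5 proves the main results, and two technical proofs are given in the Appendix.

## 2 Main Results

Let $L_Kf=\int K(\cdot,z)f(z)\,d\nu(z)$ have singular value decomposition $\sum_\ell\sigma_\ell\,\phi_\ell\otimes\psi_\ell$, with $\sigma_1\ge\sigma_2\ge\dots>0$. We use the five assumptions of [11].

**Assumption 1.** The marginal $\nu$ has full support, and $|y|\le M$ almost surely.

**Assumption 2.** The functions $\sum_\ell\sigma_\ell\phi_\ell^2$ and $\sum_\ell\sigma_\ell\psi_\ell^2$ are bounded by $\kappa^2$ on $X$.

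Thus $K_0(x,x')=\sum_\ell\sigma_\ell\phi_\ell(x)\phi_\ell(x')$ and $K_1(z,z')=\sum_\ell\sigma_\ell\psi_\ell(z)\psi_\ell(z')$ are bounded positive semi-definite kernels. In general they depend on $\nu$ and are unknown.

**Assumption 3.** For some $h_1,h_2\in(0,1]$ and all $x,x',z,z'\in X$,

$$\|K(\cdot,z)-K(\cdot,z')\|_{K_0}\le L\|z-z'\|_k^{h_1},\qquad \|K(x,\cdot)-K(x',\cdot)\|_{K_1}\le L\|x-x'\|_k^{h_2}.$$

So $h_1$ belongs to the centers and $h_2$ to the inputs.

**Assumption 4.** $f_\rho=L_{K_0}^rg_\rho$ with $r>0$ and $\|g_\rho\|_\nu\le R$.

**Assumption 5.** $\sigma_\ell\le c_\alpha\ell^{-\alpha}$ for all $\ell$, with $\alpha>1$.

Fix the positive parameters $M,\kappa,L,h_1,h_2,r,R,c_\alpha,\alpha$. All constants, including those in $\lesssim$ and $\asymp$, depend only on these. Let $\mathcal P(K)$ be the set of laws $\rho$ satisfying the assumptions, and put

$$\mathcal R_K(m,N)=\inf\Big\{\varepsilon>0:\ \text{some estimator }\hat f\text{ has }\sup_{\rho\in\mathcal P(K)}\mathbb P\big(\|\hat f-f_\rho\|_\nu>\varepsilon\big)\le\tfrac1{10}\Big\}.$$

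Estimators may use $k$, $K$ and the parameters. Define $\mathcal R_K^{\rm span}(m,N)$ in the same way, with the restriction $\hat f\in\mathcal H_{K,\hat D}$. Throughout,

$$\bar r=\min\{r,1\},\qquad n=\min\{m,N^{h_1}\},$$

$$\Phi=m^{-\frac{\alpha r}{2\alpha r+1}}+N^{-h_2\min\{r,1/2\}}+(nm^\alpha)^{-\frac{\bar r}{2\alpha\bar r+2}},\qquad \Psi=\Phi+N^{-h_1\bar r}.\tag{2}$$

**Theorem 1.** *For every $r>0$ and all $m,N\ge1$,*

$$\sup_{\mathcal X,k,K}\mathcal R_K(m,N)\asymp\Phi.$$

The three terms of $\Phi$ are the classical one-stage rate, the cost of noisy inputs, and the cost of not knowing the law of the centers. In the last term, bags of size $N$ are worth at most $N^{h_1}$ exact centers.

**Theorem 2.** *For $r\ge1/2$ and all $m,N\ge1$,*

$$\sup_{\mathcal X,k,K}\mathcal R^{\rm span}_K(m,N)\asymp\Psi.$$

*More precisely, let $p=\lceil r/2\rceil$ and $0<\delta<1$, and choose $\lambda$ by (9). With probability at least $1-\delta$,*

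$$\|\hat f_p-f_\rho\|_\nu\lesssim(\log(8/\delta))^{2r+1}\Psi.\tag{3}$$

For $r\le2$ we have $p=1$, so (3) concerns the algorithm of [11] itself.

If $h_2\le2\bar rh_1$, then $\Psi\asymp\Phi$ and the span costs nothing. Otherwise there is a polynomial gap once $m$ is a sufficiently large power of $N$. For example, take $r=1$, $\alpha=2$, $h_1=1/10$, $h_2=1$ and $N=m$. The minimax rate is then $m^{-7/20}$, while the best rate in the span is $m^{-1/10}$.

The gap closes by the time the one-stage rate becomes attainable.

**Corollary 1.** *If $2\alpha r+1\ge\alpha$, the minimax rate is $O(m^{-\alpha r/(2\alpha r+1)})$ if and only if $N\gtrsim m^{\zeta_*}$, where*

$$\zeta_*=\frac{\alpha}{2\alpha r+1}\max\Big\{\frac{\max\{1,2r\}}{h_2},\ \frac{\max\{1,2r-1\}}{h_1}\Big\}.$$

*For $r\ge1/2$, scheme (1) attains this rate with bags of this size. If $2\alpha r+1<\alpha$, no bag size suffices, and the minimax rate for all sufficiently large bags is $m^{-(\alpha+1)r/(2\alpha r+2)}$.*

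The suprema above allow the kernels to vary with $m$ and $N$. The exponents do not rely on this freedom.

**Theorem 3.** *Let $\varsigma(m,N)\in(0,1]$ tend to zero, however slowly, as $m+N\to\infty$. There is a single triple $(\mathcal X,k,K)$ such that, for all $m$ and $N$, we have $\mathcal R_K\gtrsim\varsigma\Phi$ and, if $r\ge1/2$, also $\mathcal R_K^{\rm span}\gtrsim\varsigma\Psi$.*

## 3 Related work

The closest work is [11], which builds on the one-stage analysis of Guo and Shi [7]. For $1/2\le r\le2$ it obtains the rate $m^{-\alpha r/(2\alpha r+1)}$, up to a logarithmic factor when $h_1\ne h_2$, with

$$N=m^{\zeta}\log m,\qquad\zeta=\frac{\alpha}{2\alpha r+1}\cdot\frac{2r+3}{\min\{h_1,h_2\}}.$$

Corollary 1 replaces $2r+3$ by $2r$ for the inputs and by $\max\{1,2r-1\}$ for the centers, and shows that both values are optimal. The range $r<1/2$ is treated in [11] only for Mercer kernels. Nyström subsampling of exactly observed centers for indefinite kernels is studied in [10].

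For Mercer kernels, where $h_1=h_2=h$, the one-stage rate is due to Caponnetto and De Vito [3]. Szabó et al. [16] reach it in two stages for $1/2<r\le1$, with bag exponent $\alpha(2r+1)/(h(2\alpha r+1))$. Fang, Guo and Zhou [5] include $r=1/2$ and remove a logarithm, and Mücke [13] covers larger $r$ by stochastic gradient descent. Dong and Sun [4] study coefficient regularization with Mercer kernels. Our exponent for $r\ge1/2$ is $2\alpha r/(h(2\alpha r+1))$, which is smaller than all of these.

More recently, Bachoc et al. [1] improved the bag size for the Gaussian outer kernel by exploiting near-unbiasedness of the embeddings. This uses structure beyond Assumption 3, and our worst-case lower bounds say nothing about that particular kernel. Kim and Kim [8] give upper bounds for Hölder Mercer kernels under eigengap conditions. These works cannot separate the two roles of a bag, since their kernels are symmetric. To our knowledge, the third term of $\Phi$ and the gap between $\Phi$ and $\Psi$ are new.

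Several of our tools are borrowed. Iterated Tikhonov regularization [9] and the augmented form of normal equations [2] are classical. The last step of our new estimator is the leverage correction of Forster and Warmuth [6], analyzed by their leave-one-out argument; see also [12]. The lower bounds use Shamir's secret sharing [14] and Assouad's lemma [17].

The new estimator serves to identify the minimax rate. We do not claim that it is computationally efficient or adaptive to the parameters. We also leave open the exact rate in the span for $r<1/2$.

## 4 Preliminary Results and Error Decomposition

### 4.1 Preliminary Results

Write $\mathcal H=\mathcal H_{K_0}$, with norm $\|\cdot\|$. Let $a(x)=K_0(\cdot,x)$ and $b(z)=K(\cdot,z)$, and let $T$ be $L_{K_0}$ acting on $\mathcal H$. The next lemma restates [7, Lemma 4.1], which is also [11, Lemma 4.1].

**Lemma 4.1.** *The functions $\sqrt{\sigma_\ell}\phi_\ell$ form an orthonormal basis of $\mathcal H$. In this basis, $a(x)$ and $b(z)$ have coordinates $\sqrt{\sigma_\ell}\phi_\ell(x)$ and $\sqrt{\sigma_\ell}\psi_\ell(z)$.*

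Hence $\mathbb E\,a\otimes a=\mathbb E\,b\otimes b=T$ and $\|f\|_\nu=\|T^{1/2}f\|$. Assumptions 2 and 3 say that $a$ and $b$ are bounded by $\kappa$ and are Hölder with constant $L$, with exponents $h_2$ and $h_1$ respectively.

Put $\epsilon_j=N^{-h_j/2}$. Since $\mathbb E[\|\hat x-x\|_k^2\mid x]\le1/N$, Jensen's inequality gives $\mathbb E[\|\hat x-x\|_k^{2h_j}\mid x]\le\epsilon_j^2$. By Assumption 5 and comparison with an integral,

$$\mathcal N(\tau):=\sum_\ell\frac{\sigma_\ell}{\sigma_\ell+\tau}\lesssim\tau^{-1/\alpha}\qquad(\tau>0).$$

Define $\mathcal B_\tau=\tau^{-1/(2\alpha)}m^{-1/2}$, $W=(T+\tau)^{-1/2}$, $\Lambda=\log(8/\delta)$, and

$$\hat A=\frac1m\sum_ia(\hat x_i)\otimes a(\hat x_i),\quad \hat B=\frac1m\sum_ib(\hat x_i)\otimes b(\hat x_i),\quad \hat u=\frac1m\sum_iy_ia(\hat x_i).$$

The following estimates are proved in the Appendix.

**Lemma 4.2.** *Let $r\ge1/2$. There is a constant $c_0\in(0,1]$ such that, if*

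$$\tau\le1,\qquad\Lambda(\mathcal B_\tau+\epsilon_1+\epsilon_2)\le c_0\sqrt\tau,\tag{4}$$

*then with probability at least $1-\delta$,*

$$\begin{aligned}
\theta_A:=\|W(\hat A-T)W\|&\lesssim\Lambda\tau^{-1/2}(\mathcal B_\tau+\epsilon_2),\\
\theta_B:=\|W(\hat B-T)W\|&\lesssim\Lambda\tau^{-1/2}(\mathcal B_\tau+\epsilon_1),\\
\|W(\hat u-\hat Af_\rho)\|&\lesssim\Lambda(\mathcal B_\tau+\epsilon_2),
\end{aligned}$$

*and $\theta_A,\theta_B\le1/2$.*

For the lower bounds we need labels that a Hölder kernel can read from a distribution, but that no bag reveals.

**Lemma 4.3.** *Let $N\ge1$, and let $\Theta$ be a finite subset of a Euclidean unit ball. There are a finite set $Y$, disjoint finite sets $\mathcal W_\theta$ ($\theta\in\Theta$) of probability vectors on $Y$, and a map $\vartheta_0$ from $\mathbb R^Y$ to that ball, such that:*

1. *if $w$ is uniform on $\mathcal W_\theta$, the law of $N$ conditionally independent draws from $w$ does not depend on $\theta$;*
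2. *$\vartheta_0=\theta$ on $\mathcal W_\theta$, and $\vartheta_0=0$ at every vector with at most $N$ nonzero entries;*
3. *$|\vartheta_0(w)-\vartheta_0(w')|\le6\min\{1,\sqrt N|w-w'|\}$.*

*Proof.* Take a prime $q\ge\max\{2N,|\Theta|\}$, an injection $\iota:\Theta\to\mathbb F_q$, and a set $S\subset\mathbb F_q$ of size $2N$. Let $Y=S\times\mathbb F_q$. Let $\mathcal W_\theta$ consist of the uniform distributions on the graphs over $S$ of the polynomials $\iota(\theta)t^N+c_{N-1}t^{N-1}+\dots+c_0$. For uniform coefficients, the values at any $N$ distinct points are independent and uniform. This proves property 1.

Two distinct graphs share at most $N$ points, so their probability vectors are at distance at least $(2N)^{-1/2}$. Each such vector is at distance at least $(4N)^{-1/2}$ from any vector with at most $N$ nonzero entries. Define

$$\vartheta_0(w)=\sum_\theta\sum_{w'\in\mathcal W_\theta}\theta\,\big(1-3\sqrt N|w-w'|\big)_+.$$

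The summands have disjoint supports, and properties 2 and 3 follow. ∎

### 4.2 Error Decompositions and Key Results

We first treat scheme (1), keeping the two roles of a bag in separate blocks of a linear system.

**Proposition 4.1.** *Let $r\ge1/2$, $p=\lceil r/2\rceil$ and $\lambda=\tau^2$. Under (4), with probability at least $1-\delta$,*

$$\|\hat f_p-f_\rho\|_\nu\lesssim\Lambda\big(\tau^r+\mathcal B_\tau+\epsilon_2+\epsilon_1\tau^{\bar r-1/2}\big).\tag{5}$$

*Proof.* Multiply the $i$th normal equation of (1) by $b(\hat x_i)/m$ and sum over $i$. This gives

$$\hat B(\hat A\hat f_j-\hat u)+\tau^2(\hat f_j-\hat f_{j-1})=0.$$

With $\hat v_j=(\hat A\hat f_j-\hat u)/\tau$, we obtain

$$\mathcal M\binom{\hat f_j}{\hat v_j}=\binom{\hat u}{\tau\hat f_{j-1}},\qquad\mathcal M=\begin{pmatrix}\hat A&-\tau\\ \tau&\hat B\end{pmatrix}.$$

Let $\Gamma=\tau^2(\tau^2+T^2)^{-1}$, $f_j=(I-\Gamma^j)f_\rho$ and $v_j=-\tau^{-1}T\Gamma^jf_\rho$. These satisfy $Tf_j-\tau v_j=Tf_\rho$ and $\tau f_j+Tv_j=\tau f_{j-1}$. Subtracting yields the error decomposition

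$$\mathcal M\binom{\hat f_j-f_j}{\hat v_j-v_j}=\binom{\hat u-\hat Af_\rho+(\hat A-T)(f_\rho-f_j)}{\tau(\hat f_{j-1}-f_{j-1})-(\hat B-T)v_j}.\tag{6}$$

Work on the event of Lemma 4.2, and let $W$ act on both components. If $\hat A$ and $\hat B$ are replaced by $T$, then $W\mathcal MW$ is a direct sum of plane rotations multiplied by $\sqrt{\sigma_\ell^2+\tau^2}/(\sigma_\ell+\tau)\ge2^{-1/2}$. The actual $W\mathcal MW$ is therefore bounded below by $2^{-1/2}-1/2>1/5$.

Write $\|f\|_+=\|W^{-1}f\|$ and $E_j=\|\hat f_j-f_j\|_+$. Since $\tau\|Wf\|\le\|f\|_+$, (6) gives

$$E_j\le5\big(E_{j-1}+\|W(\hat u-\hat Af_\rho)\|+\theta_A\|f_\rho-f_j\|_++\theta_B\|v_j\|_+\big).\tag{7}$$

By Assumption 4, $f_\rho=T^{r-1/2}g$ with $\|g\|\le R$. Considering $\sigma_\ell\le\tau$ and $\sigma_\ell>\tau$ separately, we find for $1\le j\le p$ that

$$\|f_\rho-f_j\|_+\lesssim\tau^{\min\{r,2j\}}\le\sqrt\tau,\qquad\|v_j\|_+\lesssim\tau^{\bar r}.\tag{8}$$

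Insert (8) and Lemma 4.2 into (7), and iterate from $E_0=0$. The result follows from $\|\hat f_p-f_\rho\|_\nu\le E_p+\|f_p-f_\rho\|_+$. ∎

**Proposition 4.2.** *Let $r\ge1/2$, and put*

$$\tau_1=m^{-\frac\alpha{2\alpha r+1}},\qquad\tau_2=(m\epsilon_1^2)^{-\frac\alpha{\alpha+1}},\qquad\tau_0=\max\{\epsilon_1^2,\epsilon_2^2,\min\{\tau_1,\tau_2\}\}.$$

*Then (3) holds with probability at least $1-\delta$ for*

$$\lambda=\tau^2,\qquad\tau=\min\{1,(3\Lambda/c_0)^2\tau_0\}.\tag{9}$$

*Proof.* We have $\tau_0^r\le\Psi$ and

$$\mathcal B_{\tau_1}=\tau_1^r\le\Phi,\qquad\mathcal B_{\tau_2}=\epsilon_1\sqrt{\tau_2}=(N^{h_1}m^\alpha)^{-1/(2\alpha+2)}\le\Phi.$$

Hence $\mathcal B_{\tau_0}\le\Phi$. The quantity $\epsilon_1\tau_0^{\bar r-1/2}$ is at most $\tau_0^r$ if $r\le1$, and at most $\epsilon_1^2+\epsilon_1\epsilon_2+\epsilon_1\sqrt{\tau_2}$ if $r>1$. In both cases it is $\lesssim\Psi$.

Since $\tau_0\ge m^{-\alpha/(\alpha+1)}$, we also have $\mathcal B_{\tau_0}\le\sqrt{\tau_0}$. So if $\tau<1$, then (4) holds and (5) implies (3).

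If $\tau=1$, then $\Lambda^{2r}\Psi\gtrsim1$. Comparing $c^{(j)}$ with $c^{(j-1)}$ in (1) shows inductively that the empirical risks and $m\|c^{(j)}-c^{(j-1)}\|_2^2$ are at most $M^2$. Thus $\|\hat f_p\|_\infty\le p\kappa^2M$, and (3) holds again. ∎

We now leave the span. Let $r\le1$, $m\ge2$ and $\Phi\le1$, and set

$$\tau=\Phi^{1/r},\qquad s=n\tau^2,\qquad\gamma=\tau^{\min\{2r-1,0\}}.$$

Reserve $J=\lfloor m/2\rfloor$ bags as centers, and write them $\hat z_j$, with underlying distributions $z_j$. Number the other labeled bags $1,\dots,l-1$, where $l=m-J+1$.

Give $\mathbb R^l$ the norm $|v|^2=l^{-1}\sum_iv_i^2$ and the corresponding inner product. For $\mathbf x\in X^l$, write $f[\mathbf x]=(f(x_i))_{i\le l}$. To predict at $x\in X$, draw a bag $\hat x_l$ of size $N$ from $x$ and proceed as follows.

1. *Relocate the inputs.* Choose $\tilde{\mathbf x}\in X^l$ and an orthogonal projection $P$ on $\mathbb R^l$ to minimize
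$$F=\frac{\operatorname{tr}(I-P)}l+\frac\gamma l\sum_{i=1}^l\|\tilde x_i-\hat x_i\|_k^{2h_2},$$
subject to the constraints, for all $z,z'\in X$,
$$|P\,b(z)[\tilde{\mathbf x}]|\le\kappa\sqrt s,\qquad|P(b(z)-b(z'))[\tilde{\mathbf x}]|\le L\sqrt s\,\|z-z'\|_k^{h_1}.\tag{10}$$

2. *Add the leading directions of the centers.* Put $w_j=P\,b(\hat z_j)[\tilde{\mathbf x}]$. Let $Q$ be the spectral projection of $J^{-1}\sum_jw_j\otimes w_j$ for eigenvalues above $\tau^2$. Then $H=I-P+Q$ is an orthogonal projection.

3. *Predict.* Compute $\hat y_l$, where $\hat y_i=(1-H_{ii})\sum_{i'\ne i}H_{ii'}y_{i'}$.

Since $b(z)=K(\cdot,z)$, these steps use only the known kernel. In step 1 the feasible set is compact and contains $P=0$, and the objective is continuous, so a measurable minimizer exists. We apply it to the $l$ bags in a uniformly random order and then restore the order, which makes the procedure symmetric. Let $\tilde f(x)$ be the expectation of $\hat y_l$ over this order and the new bag.

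**Proposition 4.3.** *For $0<r\le1$, this estimator satisfies $\mathbb E\|\tilde f-f_\rho\|_\nu^2\lesssim\Phi^2$.*

The proof is in the Appendix.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

**Upper bound.** If $\Phi\ge1$, which includes $m=1$, the zero estimator suffices. Otherwise, for $r\le1$, apply Proposition 4.3 and Markov's inequality.

Let $r>1$. If $N^{h_1}\le m^{\alpha/(2\alpha+1)}$, the third term of $\Phi$ is at least $m^{-\alpha/(2\alpha+1)}$. Assumption 4 also holds with index 1 and radius $R\kappa^{2r-2}$, and the bound for that index is $\lesssim\Phi$. If $N^{h_1}>m^{\alpha/(2\alpha+1)}$, the third term is at least $N^{-h_1}$. Then $\Psi\le2\Phi$ and Proposition 4.2 applies.

**Lower bound.** It suffices to treat the three terms of $\Phi$ separately.

*Step 1: reductions.* We use kernels $K(x,z)=\mathbf a(x)^\top\mathbf b(z)$ with continuous finite-dimensional features whose second moment matrices $C_a,C_b$ are invertible. In the orthonormal system $C_a^{-1/2}\mathbf a$, the operator $L_KL_K^*$ has matrix $C_a^{1/2}C_bC_a^{1/2}$. Therefore, up to a common isometry,

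$$a=G^{1/2}\mathbf a,\qquad b=G^{-1/2}\mathbf b,\qquad G=C_a^{-1/2}(C_a^{1/2}C_bC_a^{1/2})^{1/2}C_a^{-1/2}.\tag{11}$$

Responses take the values $\pm4$. Their conditional mean is a linear combination of the coordinates of $\mathbf a$, bounded by 2 on $X$.

We may ignore the full support requirement. Indeed, replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\nu^*$, where $\nu^*$ has full support, and keep the regression function. The matrix $G$, the singular values and the norm of $g_\rho$ are continuous in $\varepsilon$. The law of the data changes by at most $m\varepsilon$ in total variation, and each squared error retains at least a fraction $1-\varepsilon$ of its value. So, for small $\varepsilon$, a lower bound holding with probability $1/8$ persists, up to a constant, with probability above $1/10$.

It also suffices to verify the assumptions with some constants independent of $m$ and $N$. The prescribed constants are then met by multiplying $K$, and afterwards $y$, by small constants.

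*Step 2: the input space.* Let $U=\{1,\dots,d\}\times\{\pm\}$. Apply Lemma 4.3 with a bag size $N'$, equal to $N$ unless stated otherwise. Take $\mathcal X=U\sqcup Y$ and $k(s,s')=\mathbf 1_{s=s'}$, so that $\|\cdot\|_k$ is the Euclidean norm. Our marginals are laws of

$$x_{u,w}=\tfrac34\delta_u+\tfrac14w,$$

with $u$ uniform on $U$ and independent of $w$. A bag from $x_{u,w}$ can be simulated from $u$ and $N$ draws from $w$.

For sub-probability vectors $x$ on $\mathcal X$, define

$$\chi_u(x)=\min\{1,(4x(u)-2)_+\},\qquad\chi=\sum_u\chi_u,$$

$$e_\ell=\sqrt d\,(\chi_{\ell,+}-\chi_{\ell,-}),\qquad\vartheta(x)=\chi(x)\,\vartheta_0(4x|_Y).$$

At most one $\chi_u$ is nonzero at any point. So $\chi$, $d^{-1/2}e$ and $\langle\theta,e\rangle$, for $\theta\in\{\pm d^{-1/2}\}^d$, are bounded by 1 and are 8-Lipschitz. For each $h\in(0,1]$, the map $(N')^{-h/2}\vartheta$ is $h$-Hölder with an absolute constant. Under our marginals, $\chi=1$, $\mathbb Ee=0$, $\mathbb Eee^\top=I$, and $e$ is independent of $\vartheta$.

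*Step 3: models for the first and third terms.* Take

$$\Theta=\{\pm d^{-1/2}\}^d\cup\{0\},\qquad s=d^{-\alpha}/4,\qquad\eta=(N')^{-h_1/2},\qquad t=\eta\sqrt s.$$

For $\omega\in\{0,1\}$, let

$$K(x,z)=\omega\chi(x)\chi(z)+\langle e(x),\,se(z)+t\vartheta(z)\rangle.$$

For $\theta\ne0$, define $\nu_\theta$ by drawing $w$ uniformly from $\mathcal W_\theta$ with probability $\pi\le1/2$, and uniformly from $\mathcal W_0$ otherwise. The regression function is $f_\theta=\omega\chi+\beta\langle\theta,e\rangle$.

If $\omega=0$, take $\mathbf a=e$. Then $C_a=I$ and $C_b=s^2I+\pi t^2\theta\theta^\top$, so

$$sI\preceq G\preceq sI+\theta\theta^\top.\tag{12}$$

By (11), the values and increments of $a$ are controlled by those of $(\sqrt s\,e,\langle\theta,e\rangle)$. Those of $b$ are controlled by $\sqrt s\,e+\eta\vartheta$. Since $s\le1/d$, Assumptions 2 and 3 hold.

Assumption 5 holds because one singular value is $\sigma_1=(s^2+\pi t^2)^{1/2}\le1$ and the other $d-1$ equal $s$. Assumption 4 holds whenever $\beta\le\sigma_1^r$.

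If $\omega=1$, take $\pi=1/2$ and $\mathbf a=(\chi,e)$. Then $C_a=I$ and

$$C_b=\begin{pmatrix}1&t\theta^\top/2\\ t\theta/2&s^2I+t^2\theta\theta^\top/2\end{pmatrix}.$$

Let $D$ be its block diagonal part. The inequality $t|vv'|\le2^{-1/2}(v^2+t^2v'^2/2)$ gives $D/4\preceq C_b\preceq4D$. By operator monotonicity, $D^{1/2}/2\preceq G\preceq2D^{1/2}$, and Assumptions 2 and 3 follow as from (12). Two singular values are bounded and the rest equal $s$, which gives Assumption 5.

The top eigenvalue $\sigma_1^2$ of $C_b$ lies in $[1,1+s^2+t^2/2]$. Its eigenvector is $(1,\beta\theta)$, where

$$\beta=\frac{t/2}{\sigma_1^2-s^2-t^2/2}\in[t/2,t].\tag{13}$$

With this $\beta$, which does not depend on $\theta$, Assumption 4 holds for every $r$.

We make the following choices.

- For the first term, take $\omega=\pi=0$, $d=\lceil m^{1/(2\alpha r+1)}\rceil$ and $\beta=s^r$.
- For the third term with $r\le1$, take $\omega=0$. Let $(\pi,N')=(1/2,N)$ if $N^{h_1}\le m$, and $(\pi,N')=(1/(8m),1)$ otherwise. Then $1/(8n)\le\pi\eta^2\le1/n$. Take $d=\lceil(mn^{-r})^{1/(\alpha r+1)}\rceil$ and $\beta=(\pi t^2)^{r/2}$.
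- For the third term with $r>1$, we may assume $N^{h_1}\le m$, since otherwise that term equals $m^{-1/2}$ and is below the first. Take $\omega=1$, $d=\lceil(m/n)^{1/(\alpha+1)}\rceil$ and $\beta$ as in (13).

In each case $\beta\le1$, $m\beta^2\le d$, and $\beta$ has the order of the term in question.

*Step 4: testing.* Consider the auxiliary experiment in which every $w_i$ is drawn from $\mathcal W_0$. When $N'=N$, its data have the same law as the actual data, by Lemma 4.3. When $\pi=1/(8m)$, the two experiments agree on an event of probability at least $7/8$ that is independent of the pairs $(u_i,y_i)$.

In the auxiliary experiment, only these pairs carry information about $\theta$. Flipping one sign of $\theta$ affects a fraction $1/d$ of the values of $u$. There it changes $\mathbb P(y=4\mid u)\in[1/4,3/4]$ by $\beta/4$. The Kullback–Leibler divergence is thus at most $m\beta^2/(3d)\le1/3$, and the total variation distance is below $1/2$.

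Assouad's lemma [17, Theorem 2.12] states that, under this bound, any estimator of the signs errs on an expected fraction at least $1/4$ of them, for some $\theta$. That fraction is then at least $1/8$ with probability at least $1/7$.

Given $\hat f$, estimate the sign of $\theta_\ell$ by the sign of the average of $\hat f(x_{(\ell,+),w})-\omega$ over $w\in\mathcal W_0$. These points have total mass at least $1/(4d)$, and $f_\theta=\omega+\beta\operatorname{sign}\theta_\ell$ on them. Each wrong sign therefore contributes at least $\beta^2/(4d)$ to the squared error. In the actual experiment, for some $\theta$,

$$\mathbb P\big(\|\hat f-f_\theta\|_{\nu_\theta}^2\ge\beta^2/32\big)\ge\tfrac78\cdot\tfrac17=\tfrac18.$$

*Step 5: the second term.* Take $d=1$ and $\Theta=\{0,1\}$. Let $(t,\beta)=(1,\epsilon_2)$ if $r\ge1/2$, and $(t,\beta)=(\epsilon_2^2,1)$ otherwise. Put

$$\mathbf a=\sqrt t\,(\chi+\beta\vartheta),\qquad\mathbf b=\sqrt t\,\chi.$$

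For $j=0,1$, let $\nu_j$ use $\mathcal W_1$ with probability $j/2$ and $\mathcal W_0$ otherwise. Let $f_j=t^r(\chi+\beta\vartheta)/(1+j\beta/2)$. Here $G\in[1/2,1]$, $\sigma_1\in[t,2t]$ and $\sqrt t\,\beta=\epsilon_2$, so the assumptions hold.

By Lemma 4.3, in both models $y$ is independent of the bag and has mean $t^r$. The data therefore have the same law. But $|f_0-f_1|\ge t^r\beta/3$ on the support of $\nu_0$, and $\nu_1\ge\nu_0/2$. In one of the two models, the error is at least $t^r\beta/9$ with probability at least $1/2$. Since $t^r\beta=N^{-h_2\min\{r,1/2\}}$, the proof is complete. ∎

### 5.2 Proof of Theorem 2

The upper bound is Proposition 4.2. In view of Theorem 1, it remains to prove the lower bound $N^{-h_1\bar r}$ in the span.

Use Steps 1 and 2 with $d=1$, $\Theta=\{1\}$, $w$ uniform on $\mathcal W_1$, and $s=\epsilon_1^2/4$. Then $\vartheta(x_i)=1$ and $\vartheta(\hat x_i)=0$ for every $i$. Moreover, $\sqrt s\,\vartheta$ is $h_1$-Hölder with an absolute constant.

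If $r\le1$, take $\mathbf a=\sqrt s\,\chi$, $\mathbf b=\sqrt s\,\vartheta$ and $f_\rho=s^r\chi$. The assumptions hold, with $G=1$ and $\sigma_1=s$. The span is $\{0\}$, so the error is $s^r$.

If $r>1$, take $\mathbf a=(\chi,e)$ and $\mathbf b=(\chi,\,s(\chi+e)\vartheta)$. Then

$$C_a=I,\qquad C_b=\begin{pmatrix}1&s\\s&2s^2\end{pmatrix}.$$

As in Step 3, $G$ is comparable to $\operatorname{diag}(1,s)$, and the top eigenvector is $(1,\beta)$ with $s\le\beta\le2s$ and eigenvalue at least 1. The assumptions hold for $f_\rho=\chi+\beta e$. The span is contained in $\mathbb R\chi$, whose distance from $f_\rho$ is $\beta$. ∎

### 5.3 Proof of Corollary 1

The second term of $\Phi$ is at most a constant times the first exactly when $N^{h_2}\gtrsim m^{\alpha\max\{1,2r\}/(2\alpha r+1)}$. For the third term, the condition is

$$\min\{m,N^{h_1}\}\gtrsim m^{\alpha\max\{1,2r-1\}/(2\alpha r+1)}.$$

The last exponent is at most 1 exactly when $2\alpha r+1\ge\alpha$. This gives $\zeta_*$. If $2\alpha r+1<\alpha$ and $N$ is large, then $n=m$ and the third term dominates.

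Finally, $\bar r\max\{1,2r-1\}\ge r$. So $N\gtrsim m^{\zeta_*}$ implies $N^{-h_1\bar r}\lesssim m^{-\alpha r/(2\alpha r+1)}$, and Theorem 2 applies. ∎

### 5.4 Proof of Theorem 3

Enumerate the finite models $(\mathcal X_j,K^j)_{j\ge1}$ constructed above, over all pairs $(m,N)$. There are at most four for each pair. Put $\varphi_j=\varsigma(m,N)^{1/(2r)}$ for the corresponding pair, so that $\varphi_j\to0$.

Let $\mathcal X$ be the one-point compactification of $\bigsqcup_j\mathcal X_j$. Set $k(s,s)=\varphi_j^2$ on $\mathcal X_j$, and $k=0$ at all other pairs. This is a characteristic Mercer kernel. Writing $x^j$ for the restriction of $x$ to $\mathcal X_j$, define

$$K(x,z)=\sum_j\varphi_j^2K^j(x^j,z^j).$$

The features of $K^j$ vanish outside the open set $O_j=\{x:\chi(x^j)>0\}$. These sets are disjoint, because membership requires an atom of mass above $1/2$ in $\mathcal X_j$. Thus the series converges uniformly and $K$ is continuous.

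For each $i$, fix one marginal of model $i$. Mix it slightly, as in Step 1, to obtain a measure $\nu^i$ concentrated on $O_i$ and with full support there. Let $\nu^\infty$ have support $X\setminus\bigcup_iO_i$. For the lower bound of model $j$, carry out Step 1 with

$$\nu^*=\tfrac12\nu^\infty+\sum_{i\ge1}2^{-i-1}\nu^i,$$

which has full support in $X$.

The operator $L_K$ is the orthogonal sum of its blocks, and $G$ in (11) is unchanged when the mass of a block is rescaled. At most one block is active at each point, and $\varphi_i|x^i-z^i|^h\le\|x-z\|_k^h$. Hence Assumptions 2 and 3 hold uniformly in $j$.

The number of singular values above $\tau$ is $\lesssim\tau^{-1/\alpha}(1+\sum_i2^{-i/\alpha})$, which gives Assumption 5. The singular values of block $j$ have been multiplied by $\varphi_j^2$, so multiplying $y$ by $\varphi_j^{2r}=\varsigma(m,N)$ restores Assumption 4. After the constant rescaling of Step 1, every lower bound holds with this additional factor. ∎

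## 6 Appendix

### 6.1 Proof of Lemma 4.2

We use Pinelis's inequality in the form of [15, Lemma 2]. For independent copies $Z_i$ of a variable $Z$ in a separable Hilbert space with $\|Z\|\le\tilde M$, with probability at least $1-\delta/4$,

$$\Big\|\frac1m\sum_iZ_i-\mathbb EZ\Big\|\le\frac{2\tilde M\Lambda}m+\sqrt{\frac{2\Lambda\,\mathbb E\|Z\|^2}m}.\tag{14}$$

Note that (4) implies $m\tau\ge1$ and $\epsilon_j^2\le\tau$.

Let $\Delta^2=m^{-1}\sum_i\|\hat x_i-x_i\|_k^2$. Given the $x_i$, the mean of $\Delta$ is at most $N^{-1/2}$, and changing one of the $mN$ points changes $\Delta$ by at most $2/(N\sqrt m)$. By McDiarmid's inequality, $\Delta\le(1+\sqrt{2\Lambda})N^{-1/2}$ with probability at least $1-\delta/4$. On this event, Jensen's inequality gives

$$D_a:=\Big(\frac1m\sum_i\|a(\hat x_i)-a(x_i)\|^2\Big)^{1/2}\le L\Delta^{h_2}\lesssim\Lambda\epsilon_2.$$

The same holds for $b$, with $\epsilon_1$.

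Let $A=m^{-1}\sum_ia(x_i)\otimes a(x_i)$. The variable $Wa(x)\otimes Wa(x)$ has Hilbert–Schmidt norm at most $\kappa^2/\tau$ and second moment at most $\kappa^2\mathcal N(\tau)/\tau$. By (14), $\|W(A-T)W\|\lesssim\Lambda\tau^{-1/2}\mathcal B_\tau$. In particular $\|WAW\|\le2$ when $c_0$ is small. Expanding the tensor products and applying the Cauchy–Schwarz inequality,

$$\|W(\hat A-A)W\|\le2\|WAW\|^{1/2}\tau^{-1/2}D_a+\tau^{-1}D_a^2\lesssim\Lambda\tau^{-1/2}\epsilon_2.$$

This bounds $\theta_A$, and the same argument bounds $\theta_B$. Both are at most $1/2$ when $c_0$ is small.

Let $\xi=y-f_\rho(x)$. The variable $\xi\,Wa(\hat x)$ is centered and bounded by $2M\kappa/\sqrt\tau$. Its second moment is $\lesssim\mathcal N(\tau)+\epsilon_2^2/\tau\lesssim\tau^{-1/\alpha}$. By (14), its empirical mean has norm $\lesssim\Lambda\mathcal B_\tau$. The remaining part of $W(\hat u-\hat Af_\rho)$ satisfies

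$$\Big\|\frac1m\sum_i\big(f_\rho(x_i)-f_\rho(\hat x_i)\big)Wa(\hat x_i)\Big\|\le\|W\hat AW\|^{1/2}\|f_\rho\|D_a\lesssim\Lambda\epsilon_2.$$

A union bound over the four events completes the proof. ∎

### 6.2 Proof of Proposition 4.3

The definition $\tau=\Phi^{1/r}$ gives

$$\tau^{-1/\alpha}/m\le\tau^{2r},\qquad s^{-1/\alpha}/m\le\tau^{2r},\qquad\gamma\epsilon_2^2\le\tau^{2r}.\tag{15}$$

Let $(x_l,y_l)$ be an independent test pair, and put $\mathbf x=(x_1,\dots,x_l)$. The pair $(\tilde{\mathbf x},P)$ is independent of the centers and their bags.

We use the following counting bound twice. For vectors $w_1,\dots,w_J$, a subspace $V$ and $t>0$,

$$\#\Big\{\text{eigenvalues of }\frac1J\sum_jw_j\otimes w_j\text{ above }t\Big\}\le\dim V+\frac1{tJ}\sum_j\operatorname{dist}(w_j,V)^2.\tag{16}$$

Indeed, compression to $V^\perp$ removes at most $\dim V$ such eigenvalues, and the trace of the compression bounds the number that remain.

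*Step 1: the cost of relocation.* Let $Sf=f[\mathbf x]$ for $f\in\mathcal H$, and let $P_0$ be the spectral projection of $SS^*$ for $[0,s]$. Then $|P_0Sf|\le\sqrt s\,\|f\|$, so $(\mathbf x,P_0)$ satisfies (10).

Apply (16) to $S^*S=l^{-1}\sum_ia(x_i)\otimes a(x_i)$, with $V=\operatorname{span}\{\phi_\ell:\sigma_\ell>s\}$. This gives

$$\mathbb E\operatorname{tr}(I-P_0)\le\sum_\ell\min\{1,\sigma_\ell/s\}\le2\mathcal N(s).$$

By minimality and (15), $\mathbb EF\lesssim\tau^{2r}$. Put $\tilde D^2=l^{-1}\sum_i\|a(\tilde x_i)-a(x_i)\|^2$. The triangle inequality through $\hat x_i$ now yields

$$\mathbb E\operatorname{tr}(I-P)\lesssim m\tau^{2r},\qquad\mathbb E\tilde D^2\lesssim\tau^{2r}/\gamma\le\tau.\tag{17}$$

*Step 2: the rank of $H$.* Let $\Pi$ be the spectral projection of $T$ for $[0,\tau]$, and let $V=\operatorname{span}\{P\phi_\ell[\tilde{\mathbf x}]:\sigma_\ell>\tau\}$. By (10),

$$\operatorname{dist}(w_j,V)\le L\sqrt s\,\|\hat z_j-z_j\|_k^{h_1}+|(\Pi b(z_j))[\tilde{\mathbf x}]|.$$

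Since $z_j$ is independent of $\tilde{\mathbf x}$,

$$\mathbb E|(\Pi b(z_j))[\tilde{\mathbf x}]|^2=\frac1l\sum_i\mathbb E\|T^{1/2}\Pi a(\tilde x_i)\|^2\le2\sum_{\sigma_\ell\le\tau}\sigma_\ell^2+2\tau\,\mathbb E\tilde D^2.$$

Apply (16) with $t=\tau^2$, and use (17) and $n\epsilon_1^2\le1$. We obtain $\mathbb E\operatorname{tr}Q\lesssim\mathcal N(\tau)+1$. Therefore

$$\mathbb E\operatorname{tr}H\lesssim m\tau^{2r}.\tag{18}$$

*Step 3: the bias.* Define

$$f_\tau=\sum_{\sigma_\ell>\tau}\langle f_\rho,\phi_\ell\rangle_\nu\phi_\ell,\qquad g=\sum_{\sigma_\ell>\tau}\sigma_\ell^{-1}\langle f_\rho,\phi_\ell\rangle_\nu\psi_\ell.$$

Then $f_\tau=\mathbb E[g(z)b(z)]$. Assumption 4 with $r\le1$ gives

$$\|f_\rho-f_\tau\|_\nu\le R\tau^r,\qquad\|f_\tau\|^2\lesssim\gamma,\qquad\|g\|_\nu\le R\tau^{r-1}.$$

By (17), $\mathbb E|f_\rho[\mathbf x]-f_\tau[\tilde{\mathbf x}]|^2\lesssim\tau^{2r}$.

Let $v=J^{-1}\sum_jg(z_j)w_j$, and condition on $(\tilde{\mathbf x},P)$. The vectors $g(z_j)P\,b(z_j)[\tilde{\mathbf x}]$ are independent with mean $Pf_\tau[\tilde{\mathbf x}]$. The first constraint in (10) bounds their variance, and the second bounds the effect of replacing $b(z_j)$ by $b(\hat z_j)$. Hence

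$$\mathbb E|Pf_\tau[\tilde{\mathbf x}]-v|^2\le2s\|g\|_\nu^2\Big(\frac{\kappa^2}J+L^2\epsilon_1^2\Big)\lesssim\tau^{2r}.$$

By the definition of $Q$, we also have $|(I-Q)v|^2\le\tau^2J^{-1}\sum_jg(z_j)^2$. Since $I-H=(I-Q)P$, these bounds combine to give

$$\mathbb E|(I-H)f_\rho[\mathbf x]|^2\lesssim\tau^{2r}.\tag{19}$$

*Step 4: leaving one out.* Let $\mathbf y=(y_i)_{i\le l}$. Direct calculation gives

$$y_i-\hat y_i=(1-H_{ii})((I-H)\mathbf y)_i+H_{ii}(2-H_{ii})y_i.$$

Since $0\le H_{ii}\le1$, convexity implies $(y_i-\hat y_i)^2\le((I-H)\mathbf y)_i^2+4M^2H_{ii}$. By symmetry of the procedure,

$$\mathbb E(y_l-\hat y_l)^2\le\mathbb E|(I-H)\mathbf y|^2+\frac{4M^2}l\,\mathbb E\operatorname{tr}H.$$

Given all the distributions, the bags and the random order, $H$ is fixed and the noises $\xi_i=y_i-f_\rho(x_i)$ are independent and centered. As $\hat y_l$ does not involve $y_l$,

$$\mathbb E(y_l-\hat y_l)^2=\mathbb E\xi_l^2+\mathbb E(f_\rho(x_l)-\hat y_l)^2.$$

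As $I-H$ is an orthogonal projection,

$$\mathbb E|(I-H)\mathbf y|^2\le\mathbb E|(I-H)f_\rho[\mathbf x]|^2+\mathbb E\xi_l^2.$$

Together with (18) and (19), these relations give $\mathbb E(f_\rho(x_l)-\hat y_l)^2\lesssim\tau^{2r}=\Phi^2$. Jensen's inequality over the new bag and the random order completes the proof. ∎
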